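# The Number of Real Sketched Ritz Values of Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketched Rayleigh–Ritz (sRR) procedure can return nonreal eigenvalues for a real symmetric matrix $A$ of order $m$. We quantify this effect. Let $X$ be an orthonormal basis of a search subspace of dimension $n\ge2$, and let the sketch be an independent Gaussian matrix with $s\ge2n$ rows. We prove that the expected density of real sketched Ritz values at $\lambda$ is at most $C\sqrt s/\sigma_{\min}((A-\lambda I)X)$, with an absolute constant $C$. The proof rests on a dimension-free bound for the density of real eigenvalues of a Gaussian matrix with arbitrary mean. If all Ritz gaps are comparable to $\Delta$ and all singular values of the residual are comparable to $\rho$, the threshold for an entirely real spectrum has order $s=(\rho/\Delta)^2\log n$. Every other oblivious sketch with $s\le m/100$ rows also has an instance on which, in expectation, only $O(\sqrt s)$ sketched Ritz values lie in the spectral interval of $A$. Finally, for Gaussian sketches of Krylov subspaces whose Lanczos coefficients converge summably, we determine the limiting expected proportion of nonreal values. It is about $11.6\%$ when $s=2n$.

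## 1 Introduction

We study projection methods for the eigenvalue problem
$$
AV=V\Lambda,
$$
where $A\in\mathbb R^{m\times m}$ is large and symmetric. Given an orthonormal basis $X\in\mathbb R^{m\times n}$ of a search subspace, the Rayleigh–Ritz (RR) procedure diagonalizes $X^\top AX$. The sRR procedure of Nakatsukasa and Tropp [1] uses instead
$$
M=(SX)^\dagger SAX,
$$
where $S\in\mathbb R^{s\times m}$ is a sketching matrix. The eigenvalues of $M$ are the *sketched Ritz values*. They do not depend on the choice of basis, so sRR needs no orthogonalization in dimension $m$.

The price is that $M$ is not symmetric, and its eigenvalues may be nonreal [1, section 6.8]. Liu and Liu [2] address this with a real Schur formulation of sRR, which they use in sketched subspace iteration (sSI) and sketched TraceMIN. Fasi et al. [3] extend that formulation to the block Jacobi–Davidson method. Other methods retain the standard RR step [4] or correct the sketched Krylov decomposition [5]. The displacement of an individual Ritz value under a Gaussian sketch is studied in [6].

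To our knowledge, however, it is not known how many sketched Ritz values are nonreal, or whether a moderately larger sketch would remove them. We answer both questions in the following settings, always with a sketch that is independent of the subspace.

1. **Arbitrary subspaces.** For Gaussian $S$ with $s\ge2n$, we bound the expected density of real values by $C\sqrt s/\sigma_{\min}((A-\lambda I)X)$ (Theorem 6). The bound has no factor depending on $n$.
2. **Arbitrary oblivious sketches.** In the worst case, order $\min\{n^2,m\}$ rows are needed to keep a fixed proportion of the values real and in the spectral interval of $A$ (Theorem 9). This holds even for equally spaced Ritz values.
3. **The transition.** For Gaussian $S$, comparable Ritz gaps and a well-conditioned residual, we find the order of the number of real values, and the order of $s$ at which all values become real (Theorem 10). For gaps of order $1/n$ and residuals of order one, these are $\sqrt s$ (when $2n\le s\ll n^2$) and $n^2\log n$.
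4. **Krylov subspaces.** Here the residual has rank one. For Gaussian $S$ and summably convergent Lanczos coefficients, the expected proportion of nonreal values tends to an explicit function of $s/n$ (Theorem 11).

The first three results rely on a theorem about random matrices. If $G$ is a real standard Gaussian matrix of order $n$, then for *every* real matrix $F$ the expected density of real eigenvalues of $F+G$ is bounded by an absolute constant (Theorem 2). We also give an asymptotic formula for this density (Theorem 5).

The case $F=0$ is due to Edelman, Kostlan, and Shub [7], and exact results exist for elliptic ensembles [8]. Local statistics of Gaussian perturbations are known under resolvent assumptions on $F$ [9, 10]. For arbitrary $F$, the best bound we know is $O(\sqrt n)$, which follows from the condition number estimates of Banks et al. [11]. Removing this factor is essential here, because it would turn our count $\sqrt s$ into $\sqrt{ns}\ge n$.

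Section 2 collects notation and standard facts. Section 3 treats Gaussian pencils, and Section 4 applies the results to sRR. Section 5 analyzes the transition to a real spectrum. Section 6 treats Krylov subspaces, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathsf F}$. The letter $C$ denotes absolute constants, and subscripts indicate dependence on parameters. We write $a\asymp_\kappa b$ if $a/b$ lies between two positive constants that depend only on $\kappa$. A *Gaussian matrix* has independent $N(0,1)$ entries. The scaling of $S$ does not affect $M$. The density of $N(0,H)$ is $\gamma_H$.

Throughout, $n\ge2$ and
$$
\Theta=X^\top AX,\qquad R=AX-X\Theta,\qquad \Sigma=R^\top R.
$$
The Ritz values are $\theta_1\le\dots\le\theta_n$. We write $\mathcal N(\mathcal I)$ for the number of eigenvalues of $M$ in $\mathcal I\subseteq\mathbb R$, counted with multiplicity, and set $\mathcal N=\mathcal N(\mathbb R)$.

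### 2.2 Gaussian Matrices

Let $G\in\mathbb R^{p\times n}$ be Gaussian with $p\ge n$. For fixed matrices $P,Q$ and $x>0$,
$$
\mathbb P\{\|PGQ\|>\|P\|\|Q\|_{\mathsf F}+\|P\|_{\mathsf F}\|Q\|+x\|P\|\|Q\|\}\le e^{-x^2/2},\tag{1}
$$
$$
\mathbb P\{\sigma_{\min}(G)<\sqrt p-\sqrt n-x\}\le e^{-x^2/2},\qquad
\mathbb P\Big\{\|G^\dagger\|>\frac{ex\sqrt p}{p-n+1}\Big\}\le x^{-(p-n+1)}.\tag{2}
$$
See [12, Propositions 10.1, 10.3 and A.3] and [13, Corollary 5.35].

Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!$. For square $G$, expansion in minors therefore gives
$$
\mathbb E\det(Y+G)^2=\int_0^\infty e^{-r}\det(rI+Y^\top Y)\,dr,\qquad
\mathbb E|\det(I-ZG)-1|^2\le\sum_{k\ge1}\|Z\|_{\mathsf F}^{2k}\tag{3}
$$
for real $Y$ and complex $Z$. The inequality uses $k!\,e_k(Z^*Z)\le(\operatorname{tr}Z^*Z)^k$, where $e_k$ is the $k$th elementary symmetric function of the eigenvalues.

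### 2.3 The Sketched Projected Matrix

The next lemma is the usual distribution of a Gaussian least-squares solution.

**Lemma 1 (Distribution of $M$).** *Let $S$ be Gaussian with $s\ge n$, and set $W=(SX)^\top SX$. Conditionally on $SX$, the matrix $M$ has the distribution of*
$$
\Theta+W^{-1/2}G\,\Sigma^{1/2},\tag{4}
$$
*where $G\in\mathbb R^{n\times n}$ is Gaussian. If $s\ge2n$, then $\mathbb E\|W\|\le Cs$ and $\mathbb E\|W^{-1}\|\le C/s$, and with probability at least $1-2e^{-n}$,*
$$
(s/225)I\preceq W\preceq9sI.\tag{5}
$$

*Proof.* We have $M=\Theta+(SX)^\dagger SR$. Since $X^\top R=0$, the matrix $SR$ is independent of $SX$ and has independent $N(0,\Sigma)$ rows. This gives (4). The other claims follow from (1) and the second bound in (2). ∎

## 3 Real Eigenvalues of Gaussian Pencils

This section proves the following theorem.

**Theorem 2 (Dimension-free density bound).** *Let $F,B\in\mathbb R^{n\times n}$ with $B$ nonsingular, and let $G$ be Gaussian. The expected number of roots of $\det(F+G-\lambda B)$ in a real interval $\mathcal I$ equals $\int_{\mathcal I}d(F-\lambda B,B)\,d\lambda$, where the function $d$ satisfies*
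$$
d(F,B)\le486\,\big\|B(I+F^\top F/n)^{-1/2}\big\|\le486\,\|B\|.
$$

Only the constant can be improved in the bound $486\|B\|$, since $d(0,I)=1/\sqrt{2\pi}$ [7]. The section has three parts.

1. Section 3.1 expresses $d$ as an integral over left and right null vectors.
2. Section 3.2 bounds that integral.
3. Section 3.3 evaluates it asymptotically.

Comparing spherical integrals with Gaussian measures of covariance $(tI+FF^\top)^{-1}$ is an idea used in [9, 10]. The choice of $t$ below makes this comparison uniform in $F$.

### 3.1 An Integral Formula

For $t>0$ and unit vectors $u,v$, define
$$
H=(tI+FF^\top)^{-1},\qquad H'=(tI+F^\top F)^{-1},
$$
$$
K=\big(tI+F^\top(I-uu^\top)F\big)^{-1},\qquad L=K-\frac{Kvv^\top K}{v^\top Kv},\qquad J=\int_{-t}^\infty e^{-x}\det(I+xL)\,dx.
$$
Since $1-u^\top FH'F^\top u=t\,u^\top Hu$, the rank-one update formulas give
$$
K=H'+\frac{F^\top Huu^\top HF}{t\,u^\top Hu},\qquad \frac{\det H}{\det K}=t\,u^\top Hu.\tag{6}
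$$
Integrals in $u$ and $v$ are taken over the unit sphere with surface measure. We also use the measure
$$
d\eta(u)=\gamma_H(u)\sqrt{u^\top Hu}\,du
$$
on the sphere.

**Lemma 3 (Density of real roots).** *The expectation in Theorem 2 has the stated form with $d(F,B)=d(F^\top,B^\top)$. For every $t>0$,*
$$
d(F,B)=\frac{\sqrt{2\pi t}}4\iint J\,|u^\top Bv|\,(v^\top Kv)\,\gamma_K(v)\,dv\,d\eta(u).\tag{7}
$$

*Proof.* The roots are almost surely simple. Let $U,V$ be orthonormal bases of $u^\perp,v^\perp$, chosen smoothly in local charts. Consider the map
$$
(\lambda,u,v,Y)\mapsto\lambda B+UYV^\top,\qquad Y\in\mathbb R^{(n-1)\times(n-1)}.
$$
Each simple real root gives four preimages of $F+G$, corresponding to the signs of $u$ and $v$. In the bases $[u,U]$ and $[v,V]$, the differential of $UYV^\top$ is
$$
\begin{bmatrix}0&-(du)^\top Y\\-Y\,dv&dY+\cdots\end{bmatrix},
$$
where the omitted terms involve only $du$ and $dv$. Hence the Jacobian is $|u^\top Bv|\det(Y)^2$.

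Put $Y_0=U^\top FV$. The area formula gives the stated form, with
$$
d(F,B)=\frac{(2\pi)^{1/2-n}}4\iint|u^\top Bv|\,e^{-(\|F^\top u\|^2+\|U^\top Fv\|^2)/2}\,\mathbb E\det(Y_0+G_0)^2\,dv\,du,
$$
where $G_0$ is Gaussian of order $n-1$. This expression is invariant under transposition of $F$ and $B$.

We have $tI+Y_0^\top Y_0=V^\top K^{-1}V$. This matrix has determinant $v^\top Kv/\det K$, and $V(V^\top K^{-1}V)^{-1}V^\top=L$. Substituting $r=t+x$ in (3) yields
$$
\mathbb E\det(Y_0+G_0)^2=e^{-t}J\,v^\top Kv/\det K.
$$
Because $u$ and $v$ are unit vectors,
$$
e^{-t}e^{-(\|F^\top u\|^2+\|U^\top Fv\|^2)/2}=(2\pi)^n\sqrt{\det H\det K}\;\gamma_H(u)\gamma_K(v).
$$
Now (6) gives (7). ∎

### 3.2 The Uniform Bound

From now on, $t>2$ is the unique solution of
$$
\operatorname{tr}H+2/t=1.\tag{8}
$$
It depends on $F$ but not on $u$ or $v$.

**Lemma 4 (Estimates for the three integrals).** *With this choice of $t$, the following hold.*

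*(i) $J\,\|K\|_{\mathsf F}\le162$.*

*(ii) For every $b\in\mathbb R^n$,*
$$
\int|b^\top v|\,(v^\top Kv)\gamma_K(v)\,dv\le3\|K\|_{\mathsf F}\sqrt{b^\top Kb}.
$$

*(iii) Let $g,g'$ be independent $N(0,H)$ vectors, and set $g_\vartheta=g\cos\vartheta+g'\sin\vartheta$. For every continuous $w\ge0$ on $\mathbb R^n$,*
$$
\int w\,d\eta\le\sqrt{2/\pi}\;\mathbb E\max_\vartheta w(g_\vartheta).
$$

*Proof.* (i) Both $K-H'$ and $K-L$ are positive semidefinite, have rank at most one, and have norm at most $\|K\|\le1/t$. The matrices $H$ and $H'$ have the same eigenvalues. Hence (8) gives
$$
a:=1-\operatorname{tr}L\in[1/t,\,3/t],\qquad \|K\|_{\mathsf F}\le\|L\|_{\mathsf F}+1/t.
$$
If $l_j\in[0,1/t]$ are the eigenvalues of $L$, then
$$
J=\int_{-t}^\infty e^{-ax}\prod_j(1+xl_j)e^{-xl_j}\,dx.\tag{9}
$$
For $y\ge-1$,
$$
(1+y)(1+y^2/6)\le1+y+y^2/2+y^3/6\le e^y.
$$
The product in (9) is therefore at most $(1+x^2\|L\|_{\mathsf F}^2/6)^{-1}$. Bounding the product by one gives $J\le e^{at}/a\le7t$. Bounding $e^{-ax}$ by $e^3$ gives $J\|L\|_{\mathsf F}\le e^3\pi\sqrt6\le155$. Together these prove (i).

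(ii) Apply the divergence theorem on the unit ball to the Lipschitz field $\gamma_K(z)|b^\top z|Kz$. With $z\sim N(0,K)$, the integral in (ii) equals
$$
\mathbb E\Big[\mathbf 1_{\|z\|<1}\Big((\operatorname{tr}K-\|z\|^2)|b^\top z|+\operatorname{sign}(b^\top z)\,b^\top Kz\Big)\Big].\tag{10}
$$
By the Cauchy–Schwarz inequality, this is at most $(\sqrt2\|K\|_{\mathsf F}+\|K\|)\sqrt{b^\top Kb}$.

(iii) We use a weighted form of Kane's rotation argument [14]. Almost surely, $\|g_\vartheta\|^2$ is a nonconstant trigonometric polynomial of degree two. It takes each value at most four times on $[0,2\pi)$. Thus
$$
\frac1{2\varepsilon}\int_0^{2\pi}w(g_\vartheta)\,\Big|\frac{d\|g_\vartheta\|}{d\vartheta}\Big|\,\mathbf 1_{|\|g_\vartheta\|-1|<\varepsilon}\,d\vartheta\le4\max_\vartheta w(g_\vartheta).
$$
For each $\vartheta$, the vectors $g_\vartheta$ and $dg_\vartheta/d\vartheta$ are independent and $N(0,H)$. The expectation of the left side therefore tends to $2\pi\sqrt{2/\pi}\int w\,d\eta$ as $\varepsilon\to0$. ∎

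*Proof of Theorem 2.* By transposition, it suffices to show that $d(F,B)\le486\beta$ whenever $BB^\top\preceq\beta^2(I+FF^\top/n)$. Apply Lemma 4(i) and (ii) to (7), with $b=B^\top u$, and use $tK\preceq I$. Then apply (iii). This gives
$$
d(F,B)\le\frac{486\sqrt{2\pi}}4\int\|B^\top u\|\,d\eta
\le243\,\mathbb E\big(\|B^\top g\|^2+\|B^\top g'\|^2\big)^{1/2}
\le243\big(2\operatorname{tr}(HBB^\top)\big)^{1/2}.
$$
Since $\operatorname{tr}H\le1$ and $\operatorname{tr}(HFF^\top)\le n$, we have $\operatorname{tr}(HBB^\top)\le2\beta^2$. ∎

### 3.3 The Asymptotic Density

**Theorem 5 (Asymptotic density).** *With $t$ given by (8), define $w_0\ge0$ by*
$$
w_0^2=t\operatorname{tr}(HBH'B^\top)+\frac{\big(\operatorname{tr}(HBH'F^\top)\big)^2}{\|H\|_{\mathsf F}^2}.
$$
*For every $\varepsilon>0$ there is $T_\varepsilon$, independent of $n$, $F$ and $B$, such that $t\|H\|_{\mathsf F}\ge T_\varepsilon$ implies*
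$$
\big|d(F,B)-w_0/\sqrt{2\pi}\big|\le\varepsilon\|B\|.
$$

*Proof.* Put $\ell=\|H\|_{\mathsf F}$, and consider any sequence of pencils with $\|B\|=1$ and $t\ell\to\infty$. Since $\ell^2\le1/t$, we have $t\to\infty$ and $\ell\to0$. The rank-one relations in the proof of Lemma 4 show that, uniformly in $u$ and $v$,
$$
\|K\|_{\mathsf F}\sim\|L\|_{\mathsf F}\sim\ell,\qquad \|K\|,\ \|L\|,\ a,\ |1-\operatorname{tr}K|=o(\ell).
$$

Substitute $x=y/\ell$ in (9). The integrand tends to $e^{-y^2/2}$, and the proof of Lemma 4(i) provides an integrable majorant. Hence $J\sim\sqrt{2\pi}/\ell$.

Next, for $z\sim N(0,K)$ and $b\ne0$, the pair
$$
\Big(\frac{\|z\|^2-\operatorname{tr}K}{\sqrt2\,\ell},\ \frac{b^\top z}{\sqrt{b^\top Kb}}\Big)
$$
tends to two independent standard normal variables, uniformly in $b$. Normality of the first coordinate follows from Lindeberg's theorem. Independence follows because resampling the second coordinate changes the first by $O(\|K\|/\ell)$ in $L^2$. Fourth moments are bounded, so (10) is asymptotic to $(\sqrt2/\pi)\,\ell\sqrt{b^\top Kb}$. Thus (7) gives
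$$
d(F,B)=\frac{1+o(1)}{\sqrt2}\int w\,d\eta,\qquad w(u)=\sqrt{t\,u^\top BKB^\top u}\le1.
$$

By (6), $w^2=q_1+q_2^2/q_0$, where $q_i=u^\top Q_iu$ and
$$
Q_0=H/\ell^2,\qquad Q_1=tBH'B^\top,\qquad Q_2=BF^\top H/\ell.
$$
Expanding $g_\vartheta^\top Q_ig_\vartheta$ in $g$ and $g'$ and applying Lemma 4(iii), we obtain
$$
\int|q_i-\operatorname{tr}(Q_iH)|\,d\eta\le C\|H^{1/2}Q_iH^{1/2}\|_{\mathsf F}.
$$
For $i=0,1,2$, these Frobenius norms are at most $1/(t\ell)$, $\ell$ and $t^{-1/2}$, respectively, so they tend to zero. Also, $\operatorname{tr}(Q_0H)=1$, and the other two traces have modulus at most one. The mass of $\eta$ is bounded by Lemma 4(iii). Using $F^\top H=H'F^\top$, we conclude that $\int|w-w_0|\,d\eta\to0$.

It remains to find the mass of $\eta$. The divergence theorem for $\gamma_H(z)Hz$ and the central limit theorem give
$$
\int\sqrt{q_0}\,d\eta=\ell^{-1}\,\mathbb E\big[(\operatorname{tr}H-\|g\|^2)\mathbf 1_{\|g\|<1}\big]\to1/\sqrt\pi.
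$$
Since $\int|q_0-1|\,d\eta\to0$, the mass also tends to $1/\sqrt\pi$. ∎

**Remark 1.** For $B=I$, the quantity $w_0^2/\pi$ has the form of the limiting density of the complex eigenvalues; cf. [9]. Theorem 5 therefore agrees with the square-root relation between real and complex densities proposed by Tarnowski [15].

## 4 Real Sketched Ritz Values

### 4.1 Gaussian Sketches

Let
$$
\mu(\lambda)=\sigma_{\min}\big((A-\lambda I)X\big).
$$
This is the smallest residual that a unit vector of the search subspace attains at $\lambda$.

**Theorem 6 (Density of real sketched Ritz values).** *Let $A$ be any real square matrix and $X$ any orthonormal basis. Let $S$ be Gaussian with $s\ge2n$. For every open interval $\mathcal I$,*
$$
\mathbb E\,\mathcal N(\mathcal I)\le C\sqrt s\int_{\mathcal I}\frac{d\lambda}{\mu(\lambda)}.
$$

*Proof.* Suppose first that $\Sigma$ is nonsingular, and condition on $W$. The eigenvalues of (4) are the roots of $\det(F_\lambda+G)$, where
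$$
F_\lambda=W^{1/2}(\Theta-\lambda I)\Sigma^{-1/2}=F_0-\lambda B,\qquad B=W^{1/2}\Sigma^{-1/2}.
$$
For every $y$ we have $y^\top\Sigma y+\|(\Theta-\lambda I)y\|^2\ge\mu(\lambda)^2\|y\|^2$. Hence
$$
\big\|B(I+F_\lambda^\top F_\lambda/n)^{-1/2}\big\|^2
=\max_{y\ne0}\frac{y^\top Wy}{y^\top\Sigma y+\|W^{1/2}(\Theta-\lambda I)y\|^2/n}
\le\frac{\|W\|(1+n\|W^{-1}\|)}{\mu(\lambda)^2}.
$$
Theorem 2, Lemma 1 and the Cauchy–Schwarz inequality give the result.

Now let $\Sigma$ be singular. We may assume that $\mu$ has no zero in $\mathcal I$, since $\mu$ is Lipschitz and the integral would otherwise diverge. Let $\mathcal V$ be the largest $\Theta$-invariant subspace of $\ker\Sigma$. The matrix (4) agrees with $\Theta$ on $\mathcal V$, and its real eigenvalues there are zeros of $\mu$.

On $\mathbb R^n/\mathcal V$, the pair $(\Theta,\Sigma^{1/2})$ is observable. By the pole assignment theorem [16], every real monic polynomial of the appropriate degree is the characteristic polynomial of (4) on this quotient for some $G$. The discriminant is therefore a nonzero polynomial in $G$, and the eigenvalues in $\mathcal I$ are almost surely simple.

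Simple real eigenvalues persist under small real perturbations. Replace $\Sigma$ by $\Sigma+\varepsilon I$ in (4), which preserves the lower bound by $\mu$ used above. Letting $\varepsilon\to0$ and applying Fatou's lemma completes the proof. ∎

**Corollary 7 (Total number of real values).** *If, in addition, $A$ is symmetric and $R$ has full column rank, then*
$$
\mathbb E\,\mathcal N\le C\,\frac{\sqrt s\,(\theta_n-\theta_1)+\sqrt n\,\|R\|}{\sigma_{\min}(R)}.
$$

*Proof.* By (1), (4) and (5), $\|M-\Theta\|\le C\sqrt{n/s}\,\|R\|$ except with probability $3e^{-n}$. On this event, every real eigenvalue lies within that distance of $[\theta_1,\theta_n]$. Apply Theorem 6 to the enlarged interval, using $\mu\ge\sigma_{\min}(R)$. The exceptional event contributes at most $3ne^{-n}$. ∎

### 4.2 Sketched Subspace Iteration

In exact arithmetic, whitening and Schur rotations preserve the search subspace. With a Gaussian sketch, the $k$th search subspace of sSI [2] is therefore almost surely $\operatorname{span}\{A^{-k}X_0\}$. This subspace is independent of $S$, so Theorem 6 applies at each iteration even though the sketch is reused.

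**Corollary 8 (Early iterations of sSI).** *Let $A$ be symmetric. Suppose that its eigenvalues lie in $[1,\kappa]$ and have empirical variance at least $v>0$. Fix $k\ge0$, and let $X_0$ and $S$ be independent Gaussian matrices. If $n\le c_{\kappa,v,k}\,m$ and $2n\le s\le m$, then at iteration $k$,*
$$
\mathbb E\,\mathcal N\le C_{\kappa,v,k}\sqrt n.
$$

*Proof.* Bernstein's inequality and a net argument [13] give
$$
\|X_0^\top DX_0-(\operatorname{tr}D)I\|\le C\|D\|\sqrt{mn}
$$
for $D=A^{-2k},A^{1-2k},A^{2-2k}$, except with probability $3e^{-n}$. Let $\bar\theta$ and $\bar v$ be the mean and variance of the eigenvalues $\lambda_i$ with weights proportional to $\lambda_i^{-2k}$. Then $\bar v\ge\kappa^{-2k}v$, and
$$
\Theta=\bar\theta I+O_{\kappa,k}(\sqrt{n/m}),\qquad \Sigma=X^\top A^2X-\Theta^2=\bar vI+O_{\kappa,k}(\sqrt{n/m}).
$$
Apply Corollary 7. The exceptional event again contributes at most $3ne^{-n}$. ∎

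Under these assumptions and for large $n$, almost all diagonal blocks of the real Schur form have order two, for every $s$ between $2n$ and $m$.

### 4.3 Arbitrary Oblivious Sketches

The next theorem allows any distribution of $S$, including sparse and structured ones, provided that its rank is at least $n$.

**Theorem 9 (Lower bound for oblivious sketches).** *Let $n\le s\le m/100$, and let $S\in\mathbb R^{s\times m}$ be any random matrix of rank at least $n$. Let $\Theta$ be any symmetric matrix of order $n$ with $\|\Theta\|\le1$. There are a symmetric $A$ and an orthonormal $X$ such that*

- *$\|A\|\le3$ and $X^\top AX=\Theta$;*
- *the singular values of $R$ lie in $[1/2,2]$;*
- *$SX$ has full column rank almost surely, and $\mathbb E\,\mathcal N([-3,3])\le C\sqrt s$.*

*Proof.* Take Gaussian matrices $G_1,G_2\in\mathbb R^{m\times n}$, independent of each other and of $S$. Set
$$
X=G_1(G_1^\top G_1)^{-1/2},\qquad R=(I-XX^\top)G_2/\sqrt m,\qquad A=X\Theta X^\top+XR^\top+RX^\top.
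$$
Then $AX=X\Theta+R$ and $\|A\|\le1+\|R\|$. The matrix $SX$ has full column rank almost surely.

Put $Y=(SX)^\dagger S$, so that $YX=I$. Conditionally on $S$ and $X$, the matrix $M=\Theta+YR$ has the distribution of
$$
\Theta+\Xi^{1/2}G,\qquad \Xi=(YY^\top-I)/m.
$$
Let $P$ be the orthogonal projector onto the row space of $S$. From $YPX=I$ we get $YY^\top\succeq\|PX\|^{-2}I$. By (1) and (2), except with probability $2e^{-n}$,
$$
\|PX\|\le\|PG_1\|/\sigma_{\min}(G_1)\le5\sqrt{s/m}\le1/2.
$$
On this event, $\|\Xi^{-1/2}\|\le6\sqrt s$. Theorem 2 with $F=\Xi^{-1/2}\Theta$ and $B=\Xi^{-1/2}$ now gives $\mathbb E\,\mathcal N([-3,3])\le C\sqrt s$, where the expectation is over $S$, $G_1$ and $G_2$.

By (1) and (2), the singular values of $R$ lie in $[1/2,2]$ with probability at least $1/2$. Conditioning on this event at most doubles the expectation. Fubini's theorem provides the required $A$ and $X$. ∎

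Replacing $A$ by $A+4I$ gives a positive definite example with condition number at most seven.

## 5 The Transition to a Real Spectrum

In this section, $A$ is symmetric and $S$ is Gaussian with $s\ge2n$. We assume that, for some $\Delta,\rho>0$ and $\kappa\ge1$,
$$
\Delta\le\theta_{j+1}-\theta_j\le\kappa\Delta\quad(1\le j<n),\qquad \rho\le\sigma_{\min}(R)\le\|R\|\le\kappa\rho.\tag{11}
$$
The behavior of sRR is then governed by
$$
\delta=\sqrt s\,\Delta/\rho.
$$

**Theorem 10 (Number of real values and reality threshold).** *Under (11), the following hold.*

*(a) $\mathbb E\,\mathcal N\le C\kappa(\sqrt n+n\delta)$. If $n\ge C_\kappa$ and $\delta\le c_\kappa$, then*
$$
\mathbb E\,\mathcal N\asymp_\kappa\sqrt n+n\delta.
$$

*(b) If $\kappa=1$, $s/n\to\infty$, $\delta\to0$ and $n\delta^2\to\infty$, then*
$$
\mathbb E\,\mathcal N\sim\frac{n\delta}{2\sqrt\pi}.
$$

*(c) If $\delta^2\le(\log n)/(100\kappa^2)$, then $\mathbb P\{\mathcal N=n\}\le C\kappa^2(\log n)^{-1/4}$.*

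*(d) If $\delta^2\ge C\kappa^2\log n$, then $\mathbb P\{\mathcal N=n\}\ge1-2/n$.*

*Proof.* Take $\Theta$ diagonal, and scale $A$ so that $\rho=\sqrt s$. Then $\Delta=\delta$. With $\widehat W=W/s$ and $\widehat\Sigma=\Sigma/s$, we may write
$$
M=\Theta+E,\qquad E=\widehat W^{-1/2}G\,\widehat\Sigma^{1/2},\qquad I\preceq\widehat\Sigma\preceq\kappa^2I.
$$
Whenever we condition on $W$, we assume (5). This excludes an event of probability at most $2e^{-n}$.

*Part (a).* The upper bound is Corollary 7. For the lower bound, put $D=\Theta-\lambda I$ and apply Theorem 5 to
$$
F=\widehat W^{1/2}D\widehat\Sigma^{-1/2},\qquad B=\widehat W^{1/2}\widehat\Sigma^{-1/2}.
$$
Here $\|B\|\le3$. Define
$$
H_0=(tI+D^2)^{-1},\qquad H_1=(t\widehat W^{-1}+D\widehat\Sigma^{-1}D)^{-1},\qquad H_2=(t\widehat\Sigma+D\widehat WD)^{-1}.
$$
Then $H=\widehat W^{-1/2}H_1\widehat W^{-1/2}$ and $H'=\widehat\Sigma^{1/2}H_2\widehat\Sigma^{1/2}$, so
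$$
w_0^2=t\operatorname{tr}(H_1H_2)+\big(\operatorname{tr}(H_1H_2D)\big)^2/\|H\|_{\mathsf F}^2.\tag{12}
$$
Both $H_1$ and $H_2$ lie between $c_\kappa H_0$ and $C_\kappa H_0$ in the semidefinite order. Hence
$$
\operatorname{tr}H\asymp_\kappa\operatorname{tr}H_0,\qquad \|H\|_{\mathsf F}^2\asymp_\kappa\operatorname{tr}(H_1H_2)\asymp_\kappa\operatorname{tr}H_0^2.
$$

Let $\lambda\in[\theta_1,\theta_n]$ and $\kappa\delta\le1$. At least $\min\{n,\sqrt t/(2\kappa\delta)\}$ diagonal entries of $D$ have modulus at most $\sqrt t$. Comparison with an integral gives a matching upper estimate, and so
$$
\operatorname{tr}H_0\asymp_\kappa t\operatorname{tr}H_0^2\asymp_\kappa\min\{n,\sqrt t/\delta\}/t.\tag{13}
$$
Since $\operatorname{tr}H\le1$, this forces $t\ge c_\kappa\min\{n,\delta^{-2}\}$, which is large under our assumptions. Then $\operatorname{tr}H\ge1/2$, and (13) gives
$$
t\operatorname{tr}H_0^2\asymp_\kappa1,\qquad t\|H\|_{\mathsf F}\asymp_\kappa\sqrt t.
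$$
By Theorem 5 and (12), the density is at least $c_\kappa$ on $[\theta_1,\theta_n]$. Thus $\mathbb E\,\mathcal N\ge c_\kappa n\delta$.

This proves the lower bound unless $n\delta\le c\sqrt n$, where $c$ is a small constant depending on $\kappa$. In that case, take $|\lambda-\theta_1|\le c\sqrt n$, so that $\|D\|\le(\kappa+1)c\sqrt n$. We have
$$
1\ge\operatorname{tr}H\ge c_\kappa n/(t+\|D\|^2).
$$
For small $c$, this gives $t\ge c_\kappa n/2\ge\|D\|^2$. Hence $t\operatorname{tr}H_0^2\asymp\operatorname{tr}H_0\asymp_\kappa1$. The density is again bounded below, now on an interval of length $2c\sqrt n$.

*Part (b).* Here $\widehat\Sigma=I$. By (1) and (2), $\|\widehat W-I\|=o(1)$ except with probability $2e^{-n}$. Thus $H_i=H_0^{1/2}(I+o(1))H_0^{1/2}$ for $i=1,2$.

Fix $\varepsilon>0$, and let $\lambda\in[\theta_1,\theta_n]$ be at distance at least $\varepsilon n\delta$ from both endpoints. By (13), $\sqrt t\asymp1/\delta=o(n\delta)$. Riemann sums therefore give
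$$
\operatorname{tr}H_0\sim\frac{\pi}{\delta\sqrt t},\qquad t\operatorname{tr}H_0^2\sim\frac{\pi}{2\delta\sqrt t},\qquad \operatorname{tr}(H_0^2D)=o(\|H_0\|_{\mathsf F}).
$$
The last estimate uses the oddness of $x/(t+x^2)^2$. Replacing $H_0^2$ by $H_1H_2$ in that trace adds $o(1)\|H_0\|_{\mathsf F}\|DH_0\|_{\mathsf F}$, and $\|DH_0\|_{\mathsf F}^2\le\operatorname{tr}H_0$.

By (8), $\operatorname{tr}H_0\to1$. Hence $w_0^2\to1/2$, and the density tends uniformly to $1/(2\sqrt\pi)$. As in the proof of Corollary 7, the remaining values of $\lambda$ contribute $O(\varepsilon n\delta+\sqrt n)$. Since $\sqrt n=o(n\delta)$, letting $\varepsilon\to0$ proves (b).

*Part (c).* If $\delta\le(\log n)^{-1/4}$, the claim follows from (a) and Markov's inequality. Assume otherwise, and set $\tau=\sqrt{\log n}/10$, so that $\tau\ge\kappa\delta$. We insert a nonreal pair into $\Theta$ and show that it survives the perturbation $E$. We then show that inserting it at a random position hardly changes the distribution of $M$.

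For $1\le j\le p=\lfloor n/2\rfloor$, let
$$
T_j=\tau(e_{2j-1}e_{2j}^\top-e_{2j}e_{2j-1}^\top).
$$
The matrix $\Theta+T_j$ has exactly one eigenvalue $z_0$ in the upper half-plane, and $\operatorname{Im}z_0\ge\sqrt3\,\tau/2$. On the circle $|z-z_0|=\tau/2$, we have $\operatorname{Im}z\ge\tau/3$, and the resolvent of the modified $2\times2$ block has norm $O(1/\tau)$. The other diagonal entries are $\delta$-separated. Therefore
$$
Z(z)=\widehat\Sigma^{1/2}(zI-\Theta-T_j)^{-1}\widehat W^{-1/2}
$$
satisfies, on this circle,
$$
\|Z(z)\|_{\mathsf F}^2\le\frac{C\kappa^2}{\tau\delta}\le C\kappa^2(\log n)^{-1/4}=:\varepsilon.
$$
We may assume that $\varepsilon\le1/2$.

As in [17], we use the second moment of the characteristic polynomial. The function
$$
h(\zeta)=\zeta\det\big(I-Z(z_0+\tau\zeta/2)G\big)
$$
is analytic on the closed unit disc. Its zeros correspond to nonreal eigenvalues of $M+T_j$. By (3), the mean square of $h(\zeta)-\zeta$ on the unit circle has expectation at most $2\varepsilon$. If that mean square is less than $3/16$, then $|h(\zeta)-\zeta|<1/2$ on $|\zeta|=1/2$, and Rouché's theorem gives a zero of $h$. Thus $M+T_j$ has an entirely real spectrum with probability at most $11\varepsilon$.

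Adding $T_j$ to $M$ amounts to shifting $G$ by $\widehat W^{1/2}T_j\widehat\Sigma^{-1/2}$. Let $\Gamma$ be the Gram matrix of these $p$ shifts in the Frobenius inner product. The $T_j$ are orthogonal, so $\|\Gamma\|\le18\tau^2=0.18\log n$. By the standard second moment calculation for Gaussian mixtures [18], the $\chi^2$ divergence of the uniform mixture of shifted laws from the law of $G$ is
$$
\frac1{p^2}\sum_{i,j}(e^{\Gamma_{ij}}-1)\le\frac{e^{\|\Gamma\|}\|\Gamma\|}{\sqrt p}\le Cn^{-0.32}\log n.
$$
The total variation distance is at most the square root of this quantity. This proves (c).

*Part (d).* Put $x_j=(\theta_j+\theta_{j+1})/2$ and $D_j=|x_jI-\Theta|^{-1/2}$. Then $\|D_j\|^2\le2/\delta$ and $\|D_j\|_{\mathsf F}^2\le C(\log n)/\delta$. Apply (1) with $x=2\sqrt{\log n}$ and take a union bound. With probability at least $1-2/n$,
$$
\|D_jED_j\|\le C\kappa\sqrt{\log n}/\delta<1\qquad(1\le j<n).
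$$
If $\operatorname{Re}z=x_j$, the diagonal entries of $D_j(zI-\Theta)D_j$ have modulus at least one. Hence $zI-\Theta-rE$ is nonsingular for all $r\in[0,1]$. By continuity, each of the $n$ regions cut out by the lines $\operatorname{Re}z=x_j$ contains exactly one eigenvalue of $M$. These regions are invariant under conjugation, so every eigenvalue is real. ∎

**Remark 2.** Parts (c) and (d) place the threshold at $s\asymp_\kappa(\rho/\Delta)^2\log n$. The Bauer–Fike theorem, combined with the bound on $\|M-\Theta\|$, would give only the sufficient condition $s\ge C_\kappa n(\rho/\Delta)^2$.

## 6 Krylov Subspaces

For a Krylov subspace, the Lanczos relation reads
$$
AX=X\Theta+b_nqe_n^\top.
$$
Here $q$ is a unit vector orthogonal to $X$, and $\Theta$ is tridiagonal with diagonal $a_0,\dots,a_{n-1}$ and off-diagonal $b_1,\dots,b_{n-1}$. The residual has rank one, so Section 5 does not apply.

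We consider a sequence of problems whose coefficients are initial segments of fixed sequences satisfying
$$
b_j>0,\qquad\sum_j\big(|a_j|+|b_j-\tfrac12|\big)<\infty.\tag{14}
$$
Other constant limits, with a positive limit for $b_j$, reduce to this case by shifting and scaling. An example is the one-dimensional discrete Laplacian started from $e_1$.

**Theorem 11 (Proportion of nonreal values).** *Assume (14). Let $S$ be Gaussian with $s\ge n$ and $s/n\to\nu\in[1,\infty)$. Then*
$$
\lim_{n\to\infty}\frac{\mathbb E(n-\mathcal N)}n=\frac1{\sqrt3}\int_{\nu-1}^\infty e^{-2y}\big(I_0(y)+I_1(y)\big)\,dy,
$$
*where $I_0$ and $I_1$ are the modified Bessel functions.*

The limit is about $0.423$, $0.116$ and $0.011$ for $\nu=1,2,4$. For $s=n$, the theorem reduces to the known proportion $1/\sqrt3$ of real zeros of random orthogonal polynomials [19].

*Proof.* *Step 1: the characteristic polynomial.* By Lemma 1, $M$ has the distribution of $\Theta+b_nge_n^\top$, where $g=W^{-1/2}\xi$ and $\xi\sim N(0,I)$. The vector $g$ is rotationally invariant. Moreover, $\|\xi\|^2/(\xi^\top W^{-1}\xi)$ is a $\chi^2$ variable with $s-n+1$ degrees of freedom, independent of $\xi$. Thus $g$ has the distribution of $\xi/\chi$.

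Let $p_j$ be the orthonormal polynomials with recurrence coefficients $a_j,b_j$. We have $(zI-\Theta)(p_0,\dots,p_{n-1})^\top=b_np_ne_n$. By the determinant lemma, the sketched Ritz values are distributed as the roots of
$$
P_n=\chi\,p_n-\sum_{j=0}^{n-1}\xi_jp_j.
$$

*Step 2: the local limit.* At $z=\cos\vartheta$, expand $(p_j,p_{j-1})$ in the two vectors $(e^{\pm ij\vartheta},e^{\pm i(j-1)\vartheta})$. In one step of the recurrence, the coefficient vector is multiplied by an invertible matrix $I+O(\varepsilon_j)$, with $\sum_j\varepsilon_j<\infty$ by (14). This estimate is uniform when $|\sin\vartheta|$ is bounded below and $j|\operatorname{Im}\vartheta|$ is bounded. Hence, for each $\vartheta\in(0,\pi)$, there are $r(\vartheta)>0$ and a real $\omega(\vartheta)$ such that
$$
p_j(\cos(\vartheta+\tau/n))=r\cos(j\vartheta+j\tau/n+\omega)+o(1)
$$
as $j\to\infty$ with $j\le n$, locally uniformly in $\tau\in\mathbb C$. The left side is also locally bounded, uniformly in $j\le n$.

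Choose $\vartheta$ uniformly in $(0,\pi)$, and set
$$
Z_n(\tau)=\frac{\sqrt{2/n}}{r}\,P_n(\cos(\vartheta+\tau/n)).
$$
Given $\vartheta$, the Gaussian part of $Z_n$ has locally bounded second moments, and its covariance tends to $\int_0^1\cos(x(\tau-\tau'))\,dx$. The phase $n\vartheta+\omega$ becomes uniform modulo $2\pi$ by the Riemann–Lebesgue lemma. Therefore $Z_n$ converges in distribution, as a random entire function, to
$$
Z(\tau)=\alpha\cos(\tau+U)+Y(\tau),\qquad \alpha=\sqrt{2(\nu-1)}.
$$
Here $U$ is a uniform phase, and $Y$ is an independent Gaussian process with the covariance above.

*Step 3: counting zeros.* The law of $Z$ is invariant under real translations. Let $n_{\mathbb R}$ and $n_{\mathbb C}$ be its expected numbers of real and nonreal zeros in $0<\operatorname{Re}\tau<1$.

The function $\psi(y)=\mathbb E\log|Z(iy)|$ is convex and equals $|y|+o(|y|)$ as $|y|\to\infty$. The upper bound follows from the second moment. The lower bound follows because $\operatorname{Re}Y(iy)$ is Gaussian with variance $\int_0^1\cosh^2(xy)\,dx$. The mean zero measure is $\psi''(y)\,dx\,dy/(2\pi)$ in the sense of distributions. Hence
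$$
n_{\mathbb R}+n_{\mathbb C}=1/\pi.
$$

Discard the event $\vartheta>\pi-1/n$. A given root of $P_n$ then produces a zero of $Z_n$ in the strip only when $\vartheta$ lies in an interval of length $1/n$. The root is real exactly when that zero is real. The real zeros of $Z$ are almost surely simple, so both its real and its nonreal zeros persist under small perturbations that are real on $\mathbb R$. Fatou's lemma gives
$$
\liminf\mathbb E\,\mathcal N/n\ge\pi n_{\mathbb R},\qquad \liminf\mathbb E(n-\mathcal N)/n\ge\pi n_{\mathbb C}.
$$
The right sides sum to one, so both limits exist and equal these bounds.

*Step 4: evaluation.* We follow Rice's calculation for a sine wave plus noise [20]. Let $\phi$ be the standard normal density. For a standard normal $\zeta$, set $k(y)=\mathbb E|y+\zeta/\sqrt3|$. The variables $Y(0)$ and $Y'(0)$ are independent, with variances $1$ and $1/3$. The Kac–Rice formula gives
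$$
\pi n_{\mathbb R}=\int_0^\pi\phi(\alpha\cos u)\,k(\alpha\sin u)\,du.
$$
We have $k(y)=yk'(y)+k''(y)/3$ and $k''(y)=2\sqrt3\,\phi(\sqrt3y)$. The term $yk'(y)$ contributes the integral of $\sqrt3\,\phi(x)\phi(\sqrt3y)$ over the disc of radius $\alpha$. Using polar coordinates, we obtain
$$
\pi n_{\mathbb R}=\sqrt3\int_0^{\nu-1}e^{-2y}I_0(y)\,dy+\frac{e^{-2(\nu-1)}I_0(\nu-1)}{\sqrt3}.
$$
This tends to one as $\nu\to\infty$. Its derivative with respect to $\nu$ is $e^{-2y}(I_0(y)+I_1(y))/\sqrt3$ at $y=\nu-1$. The theorem follows. ∎

## 7 Conclusions

We have bounded the density of real sketched Ritz values for every matrix and every search subspace, when the sketch is an independent Gaussian matrix with $s\ge2n$ rows. The bound comes from a dimension-free estimate for real eigenvalues of Gaussian pencils.

When all singular values of the residual are comparable to the spread of the Ritz values, a sketch with $O(n)$ rows leaves only $O(\sqrt n)$ values real in expectation. No oblivious sketch of that size avoids this in the worst case, for values in the spectral interval and $s\le m/100$. The real Schur formulation of [2] therefore addresses the typical behavior of sRR on such subspaces. Nonreal values are less frequent for the Krylov subspaces of Section 6, but their expected proportion stays positive for every fixed ratio $s/n$.

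The analysis assumes exact arithmetic and does not cover subspaces that depend on a reused sketch, as they do after inexact correction steps or restarts. It also leaves open the sharp behavior for residuals of intermediate rank, and whether $d(F,B)\le\|B\|/\sqrt{2\pi}$ holds for all $F$ and $B$.
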